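# The Limit of Softplus Penalty Sensitivities in Degenerate Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The dXPP layer of Linghu, Liu and Deng differentiates a quadratic program (QP) through a softplus-smoothed exact penalty. It replaces the Jacobian of the smoothed solution by a plug-in surrogate, which is consistent at nondegenerate solutions. We ask what the smoothed Jacobian itself converges to, and answer for every strictly convex QP, without a constraint qualification or strict complementarity. The limit always exists and is determined by a sequence of $k\le n$ auxiliary QPs, where $n$ is the number of variables. With smoothing parameter $\delta$, the sharp convergence rate is the reciprocal of the $k$-fold iterated logarithm of $1/\delta$. An elementary multi-period problem has $k=n$; with five variables, its Jacobian error exceeds $1/2$ for all $\delta\ge 10^{-1000000}$. On this problem, no strictly increasing smoothing kernel improves on softplus, even by a constant factor. The limit can also lie outside the Clarke Jacobian.

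## 1. Introduction

An optimization layer must return a derivative even where its solution map has a kink. A common remedy is to smooth the problem and differentiate the smoothed solution. One expects the result to approach a generalized derivative as the smoothing vanishes.

We study the parametric QP

$$
z^\star(\theta)=\arg\min_{z\in\mathbb R^n}\ f(z):=\tfrac12z^\top Pz+q^\top z
\quad\text{s.t.}\quad Az=b,\ \ Cz\le d. \tag{1}
$$

The data are differentiable in $\theta$. At the parameter under consideration, $P\succ0$ and the problem is feasible. Linghu et al. (2026) smooth the exact penalty of (1) with the softplus function $p_\delta(t)=\delta\log(1+e^{t/\delta})$. This gives a minimizer $z_\delta$ with Jacobian $Z_\delta=\partial_\theta z_\delta$. Their method, dXPP, inserts the output of a QP solver into the formula for $Z_\delta$. They prove that the resulting matrix $Z_\delta^{\rm plug}$ tends to $\partial_\theta z^\star$ under the linear independence constraint qualification (LICQ) and strict complementarity.

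A stated motivation for dXPP is that smoothing keeps the derivative well defined when these assumptions fail. Our goal is to find which derivative the smoothing then selects, and how small $\delta$ must be to see it. Write $\log_k$ for the $k$-fold iterated logarithm, with $\log_0x=x$. We make three contributions.

1. We prove that $Z_\delta$ always converges and identify its limit. The error is $O(1/\log_k(1/\delta))$ for a computable *depth* $k\le n$. For derivatives in $q$ we find the leading term of the error (Theorem 3.3).
2. We give a problem of depth $n$, on which accuracy $\epsilon$ requires $1/\delta$ to be a tower of $n$ exponentials. The same obstruction holds for every strictly increasing kernel, and softplus attains the best possible constant (Theorem 4.2).
3. For derivatives in $q$, we characterize when the limit agrees with the plug-in limit and when it belongs to the Clarke Jacobian (Corollary 3.4). Both properties can fail, whereas the plug-in limit is always a Bouligand Jacobian.

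## 2. Related Work

**Differentiable Optimization.** QP layers usually differentiate the Karush–Kuhn–Tucker (KKT) system (Amos & Kolter, 2017; Magoon et al., 2025). For the logarithmic barrier, Jiang et al. (2024) prove convergence of the smoothed Jacobian under LICQ and strict complementarity. Xu et al. (2024) remove strict complementarity, keep LICQ, and place the cluster points in an outer estimate of the Clarke Jacobian. Such inclusions follow the notion of Jacobian consistency of Chen et al. (1998). We work with softplus, drop both assumptions, and obtain a single limit with a sharp rate.

**Penalty Methods.** Softplus belongs to the family of kernels studied by Chen & Mangasarian (1996). Li et al. (2023) bound the error in the constraint values of the softplus solution by $O(\delta\log(1/\delta))$. Cominetti & San Martín (1994) describe the exponential penalty trajectory of a linear program, and level zero of our construction is analogous to their analysis. Our limit has the form of the layered least-squares step of Vavasis & Ye (1996).

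**Maximum-Margin Asymptotics.** At weakly active constraints, the smoothed problem resembles ridge logistic regression on separable data. The leading direction of that path is the maximum-margin direction (Rosset et al., 2004). Soudry et al. (2018) show that gradient descent on degenerate separable data follows a sum of iterated logarithms up to a bounded remainder, with coefficients given by nested maximum-margin problems. We borrow this nested construction from them. A bounded remainder would determine the penalty curvatures only up to constant factors, so we use iterates of the Lambert function and obtain a vanishing remainder. Those works do not consider sensitivities.

## 3. Method

We first express $Z_\delta$ through the curvatures of the individual penalties. We then determine the size of each curvature and pass to the limit.

### 3.1. Differentiating Through the Smoothed Penalty

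Write the constraints as rows $h_i(z)=c_i^\top z-d_i\le0$. An inequality gives one row of weight $a_i=\alpha$, and an equality gives two opposite rows of weight $a_i=\rho$. The objective of Linghu et al. (2026) is

$$
\Phi_\delta(z)=f(z)+\sum_i a_i\,p_\delta(h_i(z)),\qquad z_\delta=\arg\min\Phi_\delta. \tag{2}
$$

The weights are positive, independent of $\delta$, and held fixed during differentiation. Our only assumption on them is the usual exactness condition: $\rho\ge\|\nu^\star\|_\infty$ and $\alpha\ge\|\mu^\star\|_\infty$ for some KKT multiplier $(\nu^\star,\mu^\star)$ of (1). We call the weights *strict* if both inequalities can be taken strict.

Jacobians can be treated column by column, so let a dot denote the derivative of the data in one coordinate of $\theta$. Put

$$
y_{\delta,i}=a_ip_\delta'(h_i(z_\delta)),\qquad D_i=a_ip_\delta''(h_i(z_\delta)),\qquad H=P+\sum_iD_ic_ic_i^\top .
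$$

The implicit function theorem gives

$$
HZ_\delta=-\Big(\dot Pz_\delta+\dot q+\sum_iy_{\delta,i}\dot c_i\Big)-\sum_iD_ic_i\,(\dot c_i^\top z_\delta-\dot d_i). \tag{3}
$$

In particular, $\partial_qz_\delta=-H^{-1}$.

Let $\mathcal A$ be the set of rows active at $z^\star$. By exactness, the polytope

$$
Y_0=\Big\{y\in\mathbb R^{\mathcal A}:\ 0\le y_i\le a_i,\ \ \nabla f(z^\star)+\sum_iy_ic_i=0\Big\}
$$

is nonempty. Call row $i$ *saturated* if $y_i=a_i$ throughout $Y_0$. We *reverse* each saturated row by adding $a_ih_i$ to $f$ and replacing $h_i$ by $-h_i$. Since $p_\delta(t)=t+p_\delta(-t)$, this leaves $\Phi_\delta$ unchanged. It replaces $y_i$ by $a_i-y_i=0$. We may therefore assume that no row is saturated. With strict weights, no reversal is needed.

### 3.2. Constraint Selection and Multiscale Expansion

The following procedure sorts the active rows into levels and discards some of them. The support of a set of vectors means the union of their supports.

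> **Algorithm 1: Constraints selected by softplus smoothing**
>
> Let $S_0$ be the support of $Y_0$. Set $V_0=\{u:c_i^\top u=0,\ i\in S_0\}$ and $T_1=\mathcal A\setminus S_0$.
>
> For $j=1,2,\dots$, while $T_j\neq\emptyset$:
>
> 1. Solve $u_j=\arg\min\{\tfrac12u^\top Pu:\ u\in V_{j-1},\ c_i^\top u\le-1\text{ for }i\in T_j\}$.
> 2. Let $S_j$ be the support of the multiplier set
> $$Y_j=\Big\{\lambda\in\mathbb R_+^{T_j}:\ Pu_j+\sum_i\lambda_ic_i\perp V_{j-1},\ \ \lambda_i(c_i^\top u_j+1)=0\Big\}.$$
> 3. Set $V_j=\{u\in V_{j-1}:c_i^\top u=0,\ i\in S_j\}$ and $T_{j+1}=\{i\in T_j\setminus S_j:\ c_i^\top u_j=-1\}$.
>
> Return the number $k$ of QPs solved and the set $S=S_0\cup\dots\cup S_k$.

We call $k$ the *depth*. With strict weights, $k=0$ exactly when (1) has a strictly complementary multiplier.

Each level also carries weights. Set $V_{-1}=\mathbb R^n$, and let $E_j$ be the $P$-orthogonal complement of $V_j$ in $V_{j-1}$. Put $\ell_0=\nabla f(z^\star)$ and $\phi_0(t)=\log(1+e^t)$. For $j\ge1$, put $\ell_j=Pu_j$ and $\phi_j(t)=e^t$. Define successively

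$$
v_j=\arg\min_{x\in E_j}\ \ell_j^\top x+\sum_{i\in S_j}a_i\phi_j\big(c_i^\top(v_0+\dots+v_{j-1}+x)\big),\qquad 0\le j\le k. \tag{4}
$$

Let $v=v_0+\dots+v_k$, and set $\omega_i=a_i\phi_j''(c_i^\top v)>0$ for $i\in S_j$. Set $y_i^\circ=a_i\phi_0'(c_i^\top v)$ for $i\in S_0$, and $y_i^\circ=0$ otherwise. The next result is proved in Appendix A.

**Proposition 3.1.** *The QPs in Algorithm 1 and the problems (4) have unique solutions. Moreover, $y^\circ\in Y_0$, and $0\ne u_j\in E_j$ for $1\le j\le k$. In particular, $k\le\dim V_0\le n$.*

Let $W$ be the Lambert function, the inverse of $x\mapsto xe^x$ on $[0,\infty)$. The scales of the problem are

$$
w_0=1/\delta,\qquad w_j=W(w_{j-1})\sim\log_j(1/\delta).
$$

They decrease very quickly with $j$. At $\delta=10^{-6}$, we have $w_1\approx11.4$, $w_2\approx1.83$ and $w_3\approx0.81$. All asymptotic statements below refer to $\delta\to0$ for a fixed problem. Appendix B proves the following expansion.

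**Proposition 3.2.** *We have $y_\delta=y^\circ+O(1/w_k)$ and*

$$
z_\delta=z^\star+\delta\Big(\sum_{j=1}^kw_ju_j+v+O(1/w_k)\Big).
$$

*For some $\eta>0$, the curvatures satisfy*

$$
D_i=w_j\big(\omega_i+O(1/w_k)\big)\quad(i\in S_j),\qquad D_i=O(e^{-\eta w_k})\quad(i\notin S).
$$

Thus every curvature tends either to infinity or to zero.

### 3.3. Limiting Sensitivity and Convergence Rate

Put $G=\dot Pz^\star+\dot q+\sum_iy_i^\circ\dot c_i$ and $g_i=\dot c_i^\top z^\star-\dot d_i$. Starting from $M_{-1}=\mathbb R^n$, define

$$
M_j=\operatorname*{arg\,min}_{Z\in M_{j-1}}\sum_{i\in S_j}\omega_i(c_i^\top Z+g_i)^2,\qquad
Z_0=\operatorname*{arg\,min}_{Z\in M_k}\ \tfrac12Z^\top PZ+G^\top Z. \tag{5}
$$

Each $M_j$ is a translate of $V_j$. For a symmetric matrix $X$ that is positive definite on a subspace $E$, write $X_E^{-1}=U(U^\top XU)^{-1}U^\top$, where the columns of $U$ form a basis of $E$. This matrix is zero if $E=\{0\}$. Finally, let $\Omega_j=\sum_{i\in S_j}\omega_ic_ic_i^\top$. Our main theorem is proved in Appendix C.

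**Theorem 3.3.** *For every problem (1) and all positive exact weights,*

$$
Z_\delta=Z_0+O(1/w_k).
$$

*The derivative with respect to $q$ satisfies*

$$
\partial_qz_\delta=-P_{V_k}^{-1}-\frac1{w_k}(\Omega_k)_{E_k}^{-1}+O(w_k^{-2}). \tag{6}
$$

*The coefficient of $1/w_k$ is nonzero whenever $k\ge1$.*

Under LICQ and strict weights, the equations $c_i^\top Z+g_i=0$ for $i\in S$ are consistent. The weights $\omega_i$ then drop out of (5), and $Z_0$ is the usual reduced KKT sensitivity with the active set replaced by $S$.

### 3.4. Comparison with the Plug-in Sensitivity

From now on, take $\theta=q$. The map $z^\star$ is piecewise affine. Let $\partial_Bz^\star$ be its Bouligand Jacobian, the set of limits of Jacobians at nearby points of differentiability. The Clarke Jacobian $\partial_Cz^\star$ is its convex hull. The dXPP surrogate is $Z_\delta^{\rm plug}=-\nabla^2\Phi_\delta(z^\star)^{-1}$. Put $L=\{u:c_i^\top u=0,\ i\in\mathcal A\}$. Appendix D proves the following comparison.

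**Corollary 3.4.** *Suppose the weights are strict.*

1. *$Z_\delta^{\rm plug}\to-P_L^{-1}\in\partial_Bz^\star$. This limit equals $Z_0$ if and only if $V_k=L$.*
2. *$Z_0\in\partial_Cz^\star$ if and only if $z^\star+V_k$ is the affine hull of a face of the feasible set. In that case $Z_0\in\partial_Bz^\star$.*
3. *Under LICQ, $Z_0\in\partial_Bz^\star$, and the two limits agree if and only if $S=\mathcal A$.*

## 4. Examples and Lower Bounds

We show that the largest depth occurs, that other kernels do not avoid it, and that consistency can fail. Throughout, $P=I$, and $e_t$ denotes a standard basis vector.

### 4.1. A Multi-Period Problem of Maximal Depth

Consider

$$
\min_z\ \tfrac12\|z\|^2+q^\top z\quad\text{s.t.}\quad z_1+\dots+z_t\le0,\quad t=1,\dots,n, \tag{7}
$$

at $q=0$. Here $z_t$ is a control or trade with quadratic cost, and the cumulative position starts at its bound. LICQ holds, and every constraint is active with zero multiplier. Appendix E proves the following bounds.

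**Proposition 4.1.** *Problem (7) has depth $n$, and*

$$
Z_\delta=-\frac{e_ne_n^\top}{w_n}+O(w_n^{-2}).
$$

*For every $\delta>0$, with $W^{\circ n}$ the $n$-fold iterate of $W$,*

$$
\|Z_\delta\|_2\ge\frac1{1+2W^{\circ n}(\alpha/(4\delta))}.
$$

*In particular, for $n=5$ and $\alpha=1$, we have $Z_\delta\to0$ but $\|Z_\delta\|_2>1/2$ for all $\delta\ge10^{-1000000}$.*

Since $\|Z_\delta\|_2\le1$, this is more than half the largest possible error.

### 4.2. Other Smoothing Kernels

Call $p:\mathbb R\to\mathbb R$ *admissible* if it is convex, $C^2$, bounded below and strictly increasing. This class contains softplus, the exponential penalty, $(t+\sqrt{t^2+4})/2$, and the Gaussian smoothing of the hinge. We assume no regularity of the tail. The following lower bound is proved in Appendix F.

**Theorem 4.2.** *Let $n\ge2$ and $\alpha>0$. Smooth problem (7) with $p_\delta(t)=\delta p(t/\delta)$, where $p$ is admissible. Then, in the spectral norm,*

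$$
\limsup_{\delta\to0}\ \log_n(1/\delta)\cdot\operatorname{dist}\big(Z_\delta,\partial_Bz^\star(0)\big)\ \ge\ 1.
$$

*For softplus, the limit exists and equals $1$.*

The assumption that $p$ is strictly increasing cannot be dropped. The kernel $\max(t,0)^3$ gives $Z_\delta=-I\in\partial_Bz^\star(0)$ on this problem.

### 4.3. Failures of Consistency

**The two limits can differ under LICQ.** Take $q=0$ and the constraints $z_1\le0$ and $2z_1+z_2\le0$. Then $u_1=-e_1$, and Algorithm 1 discards the second row. Hence $Z_\delta\to-e_2e_2^\top$, while $Z_\delta^{\rm plug}\to0$.

**The limit can leave the Clarke Jacobian.** Take $q=0$ and the pyramid

$$
\pm4z_1-3z_3\le0,\qquad \pm3z_2-4z_3\le0.
$$

It has nonempty interior, and its four rows are irredundant and of equal length. Here $S_0=\emptyset$ and $u_1=e_3/3$. The first two rows have multiplier $1/18$ each, and the other two are discarded. Thus $k=1$ and $V_1=\operatorname{span}(e_2)$. This line meets the pyramid only at its apex. By Corollary 3.4, $Z_0=-e_2e_2^\top\notin\partial_Cz^\star(0)$.

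**Minimal weights affect nondegenerate problems.** dXPP sets $\rho=\zeta\|\nu^\star\|_\infty$ and $\alpha=\zeta\|\mu^\star\|_\infty$ with $\zeta\ge1$. Take $\zeta=1$, $q=-(3,1)$, and the constraints $z_1=0$ and $2z_1+z_2\le0$. Then $z^\star=0$ and $\nu^\star=\mu^\star=1$. LICQ and strict complementarity hold, and $\partial_qz^\star=0$.

After reversal, the rows are $-e_1$, $-e_1$ and $-(2,1)$. We obtain $u_1=e_1$, and the last row is discarded. So $Z_\delta\to-e_2e_2^\top\neq\partial_qz^\star$. Under small perturbations of the data, with the weights reset by the same rule, the same rows are saturated and discarded. The failure therefore holds on an open set of QPs.

Similarly, consider (7) with $q=-\sum_tc_t$ and $\zeta=1$. All multipliers equal one, so the solution is nondegenerate. Reversing all rows and substituting $z\mapsto-z$ gives (7) with $q=0$ and $\alpha=1$. The bounds of Proposition 4.1 therefore hold at this point too.

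## 5. Conclusion

We determined the limit of the softplus sensitivity for every strictly convex QP, together with its sharp rate. The worst-case order in $n$ variables is $1/\log_n(1/\delta)$, and for $n\ge2$ no admissible kernel approaches the Bouligand Jacobian faster on (7). With strict weights, slow convergence occurs only where no strictly complementary multiplier exists. With minimal weights it also occurs at nondegenerate solutions.

These results do not conflict with the consistency theorem for dXPP. They show that its plug-in step changes the derivative at degenerate points, and can repair it. Our analysis is pointwise in $\theta$ and leaves open the cases of singular $P$ and curved constraints.

## References

Amos, B. and Kolter, J. Z. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.

Chen, C. and Mangasarian, O. L. A class of smoothing functions for nonlinear and mixed complementarity problems. *Computational Optimization and Applications*, 5, 1996.

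Chen, X., Qi, L., and Sun, D. Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. *Mathematics of Computation*, 67, 1998.

Cominetti, R. and San Martín, J. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 67, 1994.

Jiang, X., Li, J., Hong, M., and Zhang, S. A barrier function approach for bilevel optimization with coupled lower-level constraints: Formulation, approximation and algorithms. arXiv:2410.10670, 2024.

Li, M., Grigas, P., and Atamtürk, A. On the softplus penalty for large-scale convex optimization. *Operations Research Letters*, 51, 2023.

Linghu, Y., Liu, Z., and Deng, Q. A penalty approach for differentiation through black-box quadratic programming solvers. arXiv:2602.14154, 2026.

Magoon, C. W., Yang, F., Aigerman, N., and Kovalsky, S. Z. Differentiation through black-box quadratic programming solvers. *NeurIPS*, 2025.

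Rosset, S., Zhu, J., and Hastie, T. Margin maximizing loss functions. *Advances in Neural Information Processing Systems 16*, 2004.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

Vavasis, S. A. and Ye, Y. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.

Xu, M., Dai, Y.-H., Liu, X.-W., and Wang, B. Enhanced barrier-smoothing technique for bilevel optimization with nonsmooth mappings. arXiv:2408.09661, 2024.

## A. Proof of Proposition 3.1

All constructions in Section 3 are covariant under a fixed linear change of variables. In Appendices A–D we therefore assume that $P=I$ at the parameter under consideration.

*Feasibility.* Once $Y_j$ is defined, averaging finitely many of its points gives $\bar\lambda^j\in Y_j$ that is positive on $S_j$. Since no row is saturated, we can also arrange $\bar\lambda^0_i<a_i$ for all $i$.

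Suppose the QP at level $j\ge1$ is infeasible. By scaling, no $u\in V_{j-1}$ has $c_i^\top u<0$ for all $i\in T_j$. Gordan's alternative gives a nonzero $\beta\in\mathbb R_+^{T_j}$ with

$$
\sum_{i\in T_j}\beta_ic_i\in V_{j-1}^\perp=V_{j-2}^\perp+\operatorname{span}\{c_i:i\in S_{j-1}\}.
$$

Extend $\beta$ to $S_{j-1}$, with entries of either sign, so that $\sum_i\beta_ic_i\perp V_{j-2}$. Then $\bar\lambda^{j-1}+t\beta\in Y_{j-1}$ for small $t>0$. For $j\ge2$, complementarity is preserved because $c_i^\top u_{j-1}=-1$ on $T_j\cup S_{j-1}$. This multiplier is positive somewhere outside $S_{j-1}$, a contradiction. So each QP is feasible and has a unique solution, and $Y_j\neq\emptyset$ because its constraints are affine.

*Termination.* For every $j\ge0$,

$$
\ell_j^\top x=-\sum_{i\in S_j}\bar\lambda_i^j\,c_i^\top x\qquad(x\in V_{j-1}). \tag{8}
$$

Thus $\ell_j\perp V_j$. For $j\ge1$ this gives $u_j\in E_j$, and $u_j\ne0$ because $T_j\neq\emptyset$. Hence $\dim V_j<\dim V_{j-1}$.

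*The problems (4).* By (8), the objective is a sum of terms $a_i\phi_j(\tau_i+t_i)-\bar\lambda_i^jt_i$, where $t_i=c_i^\top x$ and $\tau_i$ is constant. Each term is strictly convex and coercive in $t_i$. The map $x\mapsto(t_i)_{i\in S_j}$ is injective on $E_j$, so a unique minimizer exists.

For $i\in S_j$ and $l>j$, we have $c_i^\top v_l=0$. Stationarity therefore says that $\ell_j+\sum_{i\in S_j}a_i\phi_j'(c_i^\top v)c_i$ is orthogonal to $E_j$. Each of its terms is also orthogonal to $V_j$, so it is orthogonal to $V_{j-1}$. That is,

$$
\ell_0+\sum_{i\in S_0}y_i^\circ c_i=0,\qquad
\xi_j:=u_j+\sum_{i\in S_j}\omega_ic_i\in E_0\oplus\dots\oplus E_{j-1}\quad(j\ge1). \tag{9}
$$

The first identity gives $y^\circ\in Y_0$. ∎

## B. Proof of Proposition 3.2

Put $\varepsilon=1/w_k$. Call a quantity *negligible* if it is $O(e^{-\eta w_k})$ for some $\eta>0$. For small $\delta$, we have $w_0\ge\dots\ge w_k\ge1$ and

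$$
w_j/w_{j-1}=e^{-w_j},\qquad w_0e^{-w_1-\dots-w_j}=w_j. \tag{10}
$$

Let $\Pi_j$ and $\Pi$ be the orthogonal projectors onto $E_j$ and $V_k$. They sum to $I$. Define

$$
N=\Pi+\sum_{j=0}^kw_j^{-1}\Pi_j,\qquad \hat x=v+\sum_{j=1}^kw_ju_j.
$$

Note that $\Pi v=\Pi\hat x=0$.

Let $\Psi(x)=\delta^{-2}\Phi_\delta(z^\star+\delta x)$ and $\sigma=\phi_0'$. With $t_i=w_0h_i(z^\star)+c_i^\top x$, set $m_i(x)=w_0a_i\sigma(t_i)$ and $D_i(x)=w_0a_i\sigma'(t_i)$. Then

$$
\nabla\Psi=x+w_0\ell_0+\sum_im_ic_i,\qquad \nabla^2\Psi=I+\sum_iD_ic_ic_i^\top.
$$

*Step 1: the individual rows.* The following statements hold uniformly for $x=\hat x+e$ with $\|e\|\le1$.

(a) If $i\in S_0$, then $t_i=c_i^\top(v+e)$.

(b) If $i\in S_j$ with $j\ge1$, then $c_i^\top u_l=-1$ for $1\le l\le j$, and $c_i^\top u_l=0$ for $l>j$. By (10), $w_0a_ie^{t_i}=w_j\omega_ie^{c_i^\top e}$. Both $\sigma(t)$ and $\sigma'(t)$ equal $e^t+O(e^{2t})$ as $t\to-\infty$, and $w_j^2/w_0\le w_1e^{-w_1}$. Hence $m_i$ and $D_i$ both equal $w_j\omega_ie^{c_i^\top e}$ up to negligible errors.

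(c) If $i\notin S$, then $m_i$ and $D_i$ are negligible. Both are at most $a_iw_0e^{t_i}$. For an inactive row, $t_i\le-\gamma w_0$ for some $\gamma>0$. For an active row, let $j$ be the last index with $i\in T_j$. Then $c_i^\top u_l=-1$ for $1\le l<j$, and $c_i^\top u_j=-1-\gamma$ for some $\gamma>0$. By (10), $w_0e^{t_i}=w_j\exp(-\gamma w_j+o(w_j))$.

*Step 2: the gradient at $\hat x$.* By Step 1 and (9),

$$
\nabla\Psi(\hat x)=v+\sum_{j=1}^kw_j\xi_j+\text{negligible}.
$$

We have $\|N^{1/2}v\|=O(\sqrt\varepsilon)$. By (9) and (10),

$$
\|N^{1/2}w_j\xi_j\|=O(w_jw_{j-1}^{-1/2})=O(w_j^{1/2}e^{-w_j/2}),
$$

which is negligible. Thus $\|N^{1/2}\nabla\Psi(\hat x)\|\le C_1\sqrt\varepsilon$ for some constant $C_1>0$.

*Step 3: the Hessian near $\hat x$.* The rows in $S_0\cup\dots\cup S_l$ span $E_0\oplus\dots\oplus E_l$. Hence there is a constant $C_2$ such that, for every vector $u$,

$$
w_l\|\Pi_lu\|^2\le C_2w_l\sum_{j\le l}\sum_{i\in S_j}(c_i^\top u)^2\le C_2\sum_{j=0}^kw_j\sum_{i\in S_j}(c_i^\top u)^2.
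$$

By (a) and (b), $D_i/w_j$ is bounded below by a positive constant for $i\in S_j$. Therefore $\nabla^2\Psi(\hat x+e)\succeq c\,N^{-1}$ for $\|e\|\le1$, with $c>0$ independent of $\delta$.

*Step 4: the minimizer.* Let $R=2C_1\sqrt\varepsilon/c$. For small $\delta$, the ellipsoid $\|N^{-1/2}e\|\le R$ lies in the unit ball. On its boundary,

$$
e^\top\nabla\Psi(\hat x+e)\ge cR^2-C_1\sqrt\varepsilon R>0.
$$

By convexity, the minimizer of $\Psi$ is $\hat x+e$ for some $e$ inside this ellipsoid. It follows that $\|(I-\Pi)e\|\le\sqrt\varepsilon R=O(\varepsilon)$.

Now apply $\Pi$ to $\nabla\Psi(\hat x+e)=0$. It annihilates $\hat x$, $\ell_0$ and every $c_i$ with $i\in S$. By (c), $\Pi e$ is negligible. Thus $e=O(\varepsilon)$, which is the expansion of $z_\delta$. Substituting this into (a)–(c) gives the claims for $D_i$ and for $y_{\delta,i}=m_i/w_0$. ∎

## C. Proof of Theorem 3.3

We keep the notation of Appendix B and multiply (3) by $N$. First, $N=\Pi+O(\varepsilon)$. For $i\in S_j$, we have $c_i\in E_0\oplus\dots\oplus E_j$, and $w_j/w_l$ is negligible for $l<j$. Proposition 3.2 then gives

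$$
D_iNc_i=\sum_{l\le j}\frac{D_i}{w_l}\Pi_lc_i=\omega_i\Pi_jc_i+O(\varepsilon).
$$

Rows outside $S$ contribute negligible terms. Also, $z_\delta-z^\star$ and $y_\delta-y^\circ$ are $O(\varepsilon)$. Thus $NH=K+O(\varepsilon)$, where

$$
K=\Pi+\sum_{j=0}^k\Pi_j\Omega_j,
$$

and (3) becomes

$$
\big(K+O(\varepsilon)\big)Z_\delta=-\Pi G-\sum_{j=0}^k\Pi_j\sum_{i\in S_j}\omega_ic_ig_i+O(\varepsilon). \tag{11}
$$

The matrix $\Omega_j$ vanishes on $V_j$ and is positive definite on $E_j$. In the decomposition $E_0\oplus\dots\oplus E_k\oplus V_k$, the matrix $K$ is therefore block lower triangular with positive definite diagonal blocks. In particular, it is invertible.

Consequently, $Z_\delta$ is within $O(\varepsilon)$ of the unique solution $Z$ of (11) without its error terms. The blocks of that system are

$$
\Pi_j\sum_{i\in S_j}\omega_ic_i(c_i^\top Z+g_i)=0\quad(0\le j\le k),\qquad \Pi(Z+G)=0.
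$$

The sum at level $j$ is automatically orthogonal to $V_j$, so its equation says that it is orthogonal to $V_{j-1}$. These are the successive optimality conditions of (5). Hence $Z=Z_0$.

For (6), note that $H\Pi-\Pi$ is negligible and $\|H^{-1}\|\le1$. Thus $H^{-1}\Pi-\Pi$ is negligible. Moreover,

$$
H^{-1}(I-\Pi)=(NH)^{-1}N(I-\Pi)=\big(K^{-1}+O(\varepsilon)\big)\,\varepsilon\,(\Pi_k+\text{negligible}).
$$

The matrix $K$ preserves $E_k$ and acts there as $\Pi_k\Omega_k$. So $K^{-1}\Pi_k=(\Omega_k)_{E_k}^{-1}$, which proves (6). For $k\ge1$, Proposition 3.1 gives $E_k\ne\{0\}$, so this coefficient is nonzero. ∎

## D. Proof of Corollary 3.4

Write $\Pi_E$ for the orthogonal projector onto a subspace $E$. For a nonempty face $F$ of the feasible set, let $L_F$ be its direction space and $\mathcal N_F$ the normal cone on its relative interior. The polyhedra $F+\mathcal N_F$ are full-dimensional and cover $\mathbb R^n$. When $-q$ lies in one of them, $z^\star$ is the projection of $-q$ onto $\operatorname{aff}F$. Therefore

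$$
\partial_Bz^\star=\{-\Pi_{L_F}:-q\in F+\mathcal N_F\}=\{-\Pi_{L_F}:z^\star\in F,\ \nabla f(z^\star)\perp L_F\}. \tag{12}
$$

*Part 1.* We have

$$
\nabla^2\Phi_\delta(z^\star)=I+\frac1{4\delta}\sum_{i\in\mathcal A}a_ic_ic_i^\top+o(1).
$$

Diagonalizing the sum shows that the inverse tends to $\Pi_L$. The smallest face containing $z^\star$ has direction space $L$ and occurs in (12). The comparison with $Z_0=-\Pi_{V_k}$ follows from (6).

*Part 2.* Suppose $\Pi_{V_k}$ is a convex combination, with positive coefficients, of projectors $\Pi_{L_F}$ from (12). Evaluating the quadratic forms on $V_k$ gives $V_k\subseteq L_F$ for each of these faces. Evaluating them on $V_k^\perp$ gives the reverse inclusion. Thus $\operatorname{aff}F=z^\star+V_k$.

Conversely, a face with this affine hull contains $z^\star$. It occurs in (12) because $\nabla f(z^\star)\perp V_0\supseteq V_k$.

*Part 3.* With strict weights, both rows of each equality lie in $S_0$, since their multipliers can be increased by the same small amount. Under LICQ, there is then a vector $u\in V_k$ with $c_i^\top u<0$ for all $i\in\mathcal A\setminus S$. The face on which the rows of $S$ are tight therefore has affine hull $z^\star+V_k$. The same vector shows that $V_k\ne L$ if $S\ne\mathcal A$. ∎

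## E. Proof of Proposition 4.1

Here $c_t=e_1+\dots+e_t$ and $Y_0=\{0\}$. Suppose that $V_{j-1}=\operatorname{span}(e_j,\dots,e_n)$ and $T_j=\{j,\dots,n\}$, as is the case for $j=1$. Row $j$ forces the $j$th coordinate of $u_j$ to be at most $-1$. The vector $-e_j$ satisfies all rows of $T_j$ with equality, so $u_j=-e_j$. Its unique multiplier is $1$ on row $j$ and zero elsewhere.

By induction, $S_j=\{j\}$, $E_j=\operatorname{span}(e_j)$ and $k=n$. Equation (9) gives $\omega_j=1$. The expansion now follows from (6).

We next record identities valid for any admissible kernel $p$. Set

$$
w=\alpha/\delta,\qquad F(x)=p'(-x)>0,\qquad r(x)=-F'(x)/F(x)\ge0.
$$

Put $x_0=0$, $x_t=-c_t^\top z_\delta/\delta$ and $m_t=wF(x_t)$. Stationarity and the definitions give, for $1\le t\le n$,

$$
x_t-x_{t-1}=\sum_{s=t}^nm_s,\qquad D_t=m_tr(x_t),\qquad \log\frac{m_{t-1}}{m_t}=\int_{x_{t-1}}^{x_t}r. \tag{13}
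$$

Thus the $x_t$ increase, their increments decrease, and the $m_t$ are nonincreasing. It follows that

$$
m_t\le x_t-x_{t-1}\le nm_t,\qquad x_1\le x_t\le nx_1. \tag{14}
$$

By the Cauchy–Schwarz inequality,

$$
\|Z_\delta\|_2\ge e_n^\top H^{-1}e_n\ge\frac1{e_n^\top He_n}=\frac1{1+D_n}. \tag{15}
$$

For softplus, $m_0=w/2$ and $r(x)=\sigma(x)\in[1/2,1]$ for $x\ge0$. By (13) and (14), $m_te^{m_t/2}\le m_{t-1}$, that is, $m_t/2\le W(m_{t-1}/2)$. Hence $D_n\le m_n\le2W^{\circ n}(w/4)$, and (15) gives the stated bound.

Finally, the first five iterates of $W$ at $10^{1000000}$ are strictly below

$$
2.31\times10^6,\qquad 12.2,\qquad 1.875,\qquad 0.824,\qquad 0.5,
$$

as one checks by evaluating $xe^x$ at these numbers. ∎

## F. Proof of Theorem 4.2

We use the notation of Appendix E. The function $F$ is nonincreasing, and it is integrable on $[0,\infty)$ because $p$ is bounded below. Hence $\psi=-\log F$ tends to infinity, and $\psi'=r$.

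Since $x_1\ge wF(x_1)$ and $F>0$, each $x_t$ with $t\ge1$ tends to infinity with $w$. It is also continuous in $w$ and at most $n^2wF(0)$. Therefore $x_t$ takes every sufficiently large value $X$, at a value of $w$ that tends to infinity with $X$.

*Step 1: reduction to a fixed limit.* By (12), $\partial_Bz^\star(0)$ consists of the matrices $-Q_J$ for $J\subseteq\{1,\dots,n\}$, where $Q_J$ is the orthogonal projector onto $\{u:c_t^\top u=0,\ t\in J\}$. If the distance in the theorem does not tend to zero, the upper limit is infinite. Otherwise, continuity in $\delta$ implies that $H^{-1}\to Q_J$ for a single set $J$.

Fix $t$, and choose $u$ with $c_t^\top u=1$ and $c_s^\top u=0$ for $s\ne t$. Then

$$
u-H^{-1}u=D_tH^{-1}c_t.
$$

If $t\in J$, the left side has a nonzero limit and $H^{-1}c_t\to0$, so $D_t\to\infty$. If $t\notin J$, the left side tends to zero and $Q_Jc_t\ne0$, so $D_t\to0$.

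*Step 2: $J$ contains every index.* By (13) and (14), $D_1\le x_1r(x_1)\le nD_1$. If $1\notin J$, then $xr(x)\to0$ as $x\to\infty$. This gives $F(x)\ge c\,x^{-1/2}$ for large $x$ and some $c>0$, contradicting integrability. Hence $1\in J$ and $xr(x)\to\infty$.

Suppose that $t-1\in J$ and $t\notin J$. There are arbitrarily large $X$ at which $xr(x)$ attains its maximum over $[0,X]$. Choose $w$ with $x_t=X$. By (14), $r\le nr(X)$ on $[x_{t-1},x_t]$. Then (13) and (14) give

$$
\log(m_{t-1}/m_t)\le n^2D_t,\qquad D_{t-1}\le nD_te^{n^2D_t}.
$$

The last bound tends to zero, whereas $D_{t-1}\to\infty$. This contradiction shows that $J=\{1,\dots,n\}$. Thus $Z_\delta\to0$ and $D_n\to\infty$, and the distance in the theorem equals $\|Z_\delta\|_2$ for small $\delta$.

*Step 3: a sequence on which $D_n$ grows slowly.* Fix $\beta>1$. Choose $a>0$ so large that $r$ and $\psi$ are positive on $[a,\infty)$ and

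$$
\int_a^\infty r\psi^{-\beta}=\frac{\psi(a)^{1-\beta}}{\beta-1}\le\frac12.
$$

The integrand is positive and continuous, with infimum zero. So there are arbitrarily large $X$ at which it attains its minimum over $[a,X]$. Let $X\to\infty$ through such points, choose $w$ with $x_n=X$, and put

$$
s_t=\psi(x_t),\qquad B_t=m_tr(X).
$$

Minimality gives $(X-a)r(X)s_n^{-\beta}\le1/2$. For $X\ge2a$, it follows that

$$
B_1\le Xr(X)\le s_n^\beta.
$$

Since $B_n=D_n\ge1$ eventually,

$$
0\le s_n-s_1=\log(B_1/B_n)\le\beta\log s_n.
$$

Hence $\kappa:=(s_1/s_n)^\beta\to1$.

For large $X$, we have $x_1\ge a$, and minimality gives $r\ge\kappa r(X)$ on $[x_1,X]$. By (13) and (14), $\log(B_{t-1}/B_t)\ge\kappa B_t$. Equivalently,

$$
\kappa B_t\le W(\kappa B_{t-1})\qquad(2\le t\le n).
$$

Eventually $m_1\ge x_1/n\ge1$, so $s_1=\log(w/m_1)\le\log w$. Thus $\kappa B_1\le s_1^\beta\le(\log w)^\beta$. Since $n\ge2$ and $W(x)\sim\log x$,

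$$
D_n\le\kappa^{-1}W^{\circ(n-1)}\big((\log w)^\beta\big)\le(\beta+o(1))\log_n(1/\delta).
$$

By (15), the upper limit in the theorem is at least $1/\beta$. Letting $\beta\downarrow1$ proves the lower bound. For softplus, Proposition 4.1 gives $\|Z_\delta\|_2\sim1/w_n\sim1/\log_n(1/\delta)$, so the limit equals $1$. ∎
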